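\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\def\paradot#1{\par\vspace{1.3ex}\noindent{\bf\boldmath #1.}}
\newenvironment{proof}{\paradot{Proof}}{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par\medskip}
\def\eps{\varepsilon}
\def\X{{\cal X}}\def\Y{{\cal Y}}\def\G{{\cal G}}\def\C{{\cal C}}
\def\EE{\mathbb{E}}\def\RR{\mathbb{R}}\def\ZZ{\mathbb{Z}}
\def\one{\mathbf{1}}
\def\Cov{\mathrm{Cov}}\def\var{\mathrm{var}}
\def\Cost{\mbox{\sl Cost}}\def\Gap{\mbox{\sl Gap}}

\begin{document}

\title{\vskip 2mm\bf\Large\hrule height5pt \vskip 4mm
Existence and Non-Existence of\\ Feature Markov Processes
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

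\begin{abstract}
A feature map compresses a history into one of finitely many states.
It defines a Feature Markov Process if the states form a Markov chain
and the current state screens off earlier states from the current
observation. We ask how much predictive information such a map can
retain. For a generic source, however fast its memory decays, the
answer is none: the state process must be independent of the data.
Yet for rapidly mixing sources either condition alone can be met with
arbitrarily small loss. For binary autoregressions with exponentially
decaying weights we prove a dichotomy. If the weights have a rational
generating function, the loss can be made arbitrarily small. Otherwise
no Feature Markov Process predicts better than a coin. We also treat
side information and give a consequence for agents that act.
\def\contentsname{\centering\normalsize Contents}
{\parskip=-2.5ex\tableofcontents}
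\end{abstract}

\newpage
\section{Introduction}

Suppose that a forecaster summarizes the past by a state from a finite
set. Can the summary be chosen so that earlier summaries are of no
further use? How much accuracy must be given up to arrange this?

Sunehag and Hutter \cite{SH10} want a feature map $s_n=\Phi(y_{1:n})$
to have Markov states and to give a good model of the data. They
formalize the first wish as a \emph{Feature Markov Process} ($\Phi$MP),
which combines two conditions:
\begin{enumerate}
\item The \emph{Markov condition}: $\Pr(s_{n+1}|s_{1:n})=\Pr(s_{n+1}|s_n)$.
\item The \emph{emission condition}: $\Pr(y_n|s_{1:n})=\Pr(y_n|s_n)$.
\end{enumerate}
Both involve conditioning on earlier states only, so a $\Phi$MP is
allowed to discard information. The constant map always qualifies, and
for the finite-state sources of \cite{SH10} there is one that loses
nothing. We ask what lies between these extremes for other sources.

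One might expect a good $\Phi$MP to exist whenever memory decays
quickly, since a deep suffix tree is then almost Markov and almost
optimal. We show that this is false. Fix any alphabet and any rate of
decay. For a Baire-generic source with that rate, the states of every
$\Phi$MP are \emph{independent of the entire data sequence}
(Theorem \ref{thm:typical}). This holds for any finite number of states
and for randomized maps with unbounded memory. It persists if we only
require that earlier states do not improve forecasts of future symbols.

For binary autoregressions with exponentially decaying weights $w_k$ we
find the exact criterion (Theorem \ref{thm:ar}). Nearly optimal
$\Phi$MPs exist if $\sum_k w_kz^k$ is rational, even when the source is
not a Hidden Markov Model (HMM). In all other cases every $\Phi$MP is
useless.

It is well known that a lossless summary may need infinitely many
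states \cite{SC01}. Whether a process is exactly a function of a larger
Markov chain is studied in \cite{BB84,Ber87}. Those results concern
exact representations and do not restrict lossy summaries. Nearly
optimal finite summaries without a Markov requirement appear in
\cite{MC17,Hut14}. Conditions under which a function of a Markov
process is again Markov are given in \cite{RP81,GT14} and, for decision
processes, in \cite{APGK21}. Causal codings of a process onto
independent or Markov sequences are constructed in \cite{OW75,Pro91},
with no emission condition. We know of no earlier result on whether the
two conditions together can be met informatively by a general source.

Section \ref{sec:pre} contains the definitions. In Section
\ref{sec:neg} we derive an obstruction and show that it is typically
present. In Section \ref{sec:pos} we construct $\Phi$MPs for sources
whose forecasts span a finite-dimensional space. Section \ref{sec:main}
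combines these into the main theorems. Sections \ref{sec:side} and
\ref{sec:act} deal with side information and actions, and Section
\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}

We first describe the sources and then the state processes that feature
maps produce from them.

\paradot{Sources}
A \emph{source} is a stationary process $Y=(Y_t)_{t\in\ZZ}$ over a
finite alphabet $\Y$ with at least two letters, all of positive
probability. Its entropy rate is $h=H(Y_1|Y_{\le0})$. It has
\emph{kernel} $g$ if $\Pr(Y_t=y|Y_{<t})=g(y|Y_{<t})$. Let $\var_k g$ be
the supremum of $|g(y|\omega)-g(y|\omega')|$ over letters $y$ and pasts
$\omega,\omega'$ that share their last $k$ letters.

\begin{definition}[Kernels with a given rate]
For a positive non-increasing sequence $(\gamma_k)_{k\ge0}$, let
$\G_\gamma$ consist of the strictly positive kernels with
$\var_kg=o(\gamma_k)$. Distances are measured in the norm
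$\|g\|=\sup|g|+\sup_k\var_kg/\gamma_k$.
\end{definition}

These kernels are continuous, so each has at least one source. The set
$\G_\gamma$ is open in a closed affine subspace of a Banach space, so
Baire's theorem applies. Kernels of finite order are dense. Indeed,
freezing all but the last $m$ letters of the past changes $g$ in norm
by at most $\var_mg+2\sup_{k\ge m}\var_kg/\gamma_k$.

Let $\psi(k)$ be the supremum of $|\Pr(B|D)/\Pr(B)-1|$ over events
$D\in\sigma(Y_{\le0})$ and $B\in\sigma(Y_{\ge k})$ of positive
probability. We call a source \emph{fast mixing} if $k\psi(k)\to0$. We
will use the classical fact that a strictly positive kernel with
exponentially decaying $\var_kg$ has a unique source, and that
$\psi(k)$ then decays exponentially \cite[Chapter 1]{Bow75}.

\paradot{Feature Markov Processes}
A feature map gives states $S_n=\Phi(Y_{1:n})$ in a finite set. A
\emph{randomized} map may also use coins that are independent of $Y$.

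\begin{definition}[Inducing an HMM]
A possibly randomized map \emph{induces the HMM} with transition matrix
$T$ and emission matrix $E$ if, for all $n\ge1$,
\begin{equation}\label{eq:fmp}
 \Pr(S_{n+1}=s,\,Y_{n+1}=y\mid S_{\le n})=T_{S_n,s}E_{s,y}.
\end{equation}
It induces this HMM \emph{in frequency} if there is a distribution
$\pi$ such that, almost surely, for every pattern $(s_{0:l},y)$ the
frequency of times $t$ with $(S_{t-l:t},Y_t)=(s_{0:l},y)$ converges to
$\pi_{s_0}T_{s_0,s_1}\cdots T_{s_{l-1},s_l}E_{s_l,y}$.
\end{definition}

Equation \eqref{eq:fmp} is the conjunction of the two conditions of
\cite[Definition 16]{SH10}. The frequency version corresponds to the
way that article attaches distributions to individual sequences. The
following stationary notion covers both.

\begin{definition}[State process]
A \emph{state process} is a finite-valued process $S$, jointly
stationary with $Y$, such that
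$\Pr(Y_1|Y_{\le0},S_{\le0})=\Pr(Y_1|Y_{\le0})$. It is a $\Phi$MP if it
satisfies \eqref{eq:fmp} for some $T$ and $E$. It is
\emph{self-sufficient} if
\[
 \Pr(Y_k|S_{\le0})=\Pr(Y_k|S_0)\qquad\mbox{for all }k\ge1.
\]
\end{definition}

Every $\Phi$MP is self-sufficient, since
$\Pr(Y_k=y|S_{\le0})=(T^kE)_{S_0,y}$.

\begin{lemma}[Limit laws]\label{lem:limit}
Given a possibly randomized map, let $S_t$ be constant for $t\le0$, and
average the laws of $(S_{t+i},Y_{t+i})_{i\in\ZZ}$ over $1\le t\le n$.
Every weak limit point as $n\to\infty$ is the law of a state process.
If the map induces an HMM, exactly or in frequency, this process is a
$\Phi$MP with the same $T$ and $E$.
\end{lemma}

\begin{proof}
Limit points exist by compactness and are stationary. If $F$ depends on
finitely many coordinates of $(S_{\le0},Y_{\le0})$, then
$\EE[F\,(\one\{Y_1=y\}-\Pr(Y_1=y|Y_{\le0}))]=0$ under each averaged
law. These laws all have the same $Y$-marginal. Approximating the
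conditional probability in $L^1$ by functions of finitely many
coordinates therefore carries the identity to the limit. Equation
\eqref{eq:fmp} is a family of linear identities between probabilities
of patterns. Under either hypothesis the averaged laws satisfy each of
them up to $o(1)$.
\end{proof}

\begin{definition}[Markov gap]
$\Gap=\inf H(Y_1|S_0)-h$, where the infimum is over all $\Phi$MPs of
the source.
\end{definition}

We always have $0\le\Gap\le H(Y_0)-h$. The upper bound is the loss of
the constant map.

\section{An Obstruction To Inducing HMMs}\label{sec:neg}

We show that self-sufficiency forces certain covariances to obey an
exact linear recurrence. We then identify sources for which this is
impossible unless the covariances vanish.

\paradot{Recurrences}
Write $(\sigma c)(t)=c(t+1)$. We call a sequence $c$ \emph{recurrent}
if $p(\sigma)c(t)=0$ for all $t\ge1$, for some nonzero real polynomial
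$p$. We call a bounded random variable $F$ \emph{causal} if
$\Pr(Y_t|F,Y_{<t})=\Pr(Y_t|Y_{<t})$ for all $t\ge1$.

\begin{lemma}[Self-sufficiency gives recurrences]\label{lem:rec}
Let $S$ be a self-sufficient state process, $F$ a bounded function of
$S_{\le0}$, and $\chi:\Y\to\RR$. Then $F$ is causal and
$c(t)=\Cov(F,\chi(Y_t))$ is recurrent.
\end{lemma}

\begin{proof}
Causality holds because $F$ is a function of $S_{<t}$ for $t\ge1$. Let
$N$ be the number of states and let $F_i$ be $F-\EE F$ shifted $i$
steps into the past. The $N+1$ variables $\EE[F_i|S_0]$, $0\le i\le N$,
satisfy a nontrivial relation $\sum_ip_i\EE[F_i|S_0]=0$. For $t\ge1$,
stationarity and self-sufficiency give
$c(t+i)=\EE\big[F_i\,\EE[\chi(Y_t)|S_0]\big]$. Hence
$\sum_ip_ic(t+i)=0$.
\end{proof}

\begin{lemma}[Two-sided recurrences]\label{lem:two}
If $c(t)\to0$ as $t\to\pm\infty$ and $p(\sigma)c=0$ on all of $\ZZ$ for
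a nonzero polynomial $p$, then $c=0$.
\end{lemma}

\begin{proof}
Polynomials in $\sigma$ preserve decay, so after factoring $p$ it is
enough to treat $p(z)=z-\lambda$ and complex sequences. The case
$\lambda=0$ is clear. Otherwise $c(t)=c(0)\lambda^t$, which decays in
both directions only if $c(0)=0$.
\end{proof}

\paradot{Typical Kernels}
The idea of the next proof is to add a faint echo at a long lag $K$ to
a Markov kernel. Covariances from around time $0$, including negative
times, then reappear around time $K$. There they must obey the
recurrence, however faint the echo is, and Lemma \ref{lem:two} applies.

\begin{proposition}[Typical kernels admit no recurrence]\label{prop:gen}
Fix $\gamma$ and a non-constant $\chi:\Y\to\RR$. There is a dense
$G_\delta$ subset of $\G_\gamma$ with the following property. If a
source has its kernel in this subset, $F$ is causal, and
$\Cov(F,\chi(Y_t))$ is recurrent, then $\EE[F|Y]$ is constant.
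\end{proposition}

\begin{proof}
We may rescale $F$ into $[0,1]$. Fix a word, and let $\phi_j$ be the
indicator that it occurs in $Y$ ending at time $j$. For $N\ge1$ and
$j_0\in\ZZ$, let $\C$ be the set of $g\in\G_\gamma$ that have a
\emph{witness}. By this we mean a law of $(F,Y)$ on
$[0,1]\times\Y^\ZZ$ and a polynomial $p$ of degree at most $N$, with
coefficient vector of norm one, such that
\begin{enumerate}
\item[(a)] $Y$ is a source with kernel $g$, and $F$ is causal;
\item[(b)] $p(\sigma)$ annihilates $\Cov(F,\chi(Y_t))$ for $t\ge1$;
\item[(c)] $|\Cov(F,\phi_{j_0})|\ge1/N$.
\end{enumerate}
Every kernel violating the conclusion lies in one of these countably
many sets. It suffices to show that each is closed with empty interior.

\emph{Closedness.} Let kernels in $\C$ converge to $g$. Along a
subsequence, the witnessing laws converge weakly and the polynomials
converge. Stationarity, (b) and (c) pass to the limit. The rest of (a)
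says that $\one\{Y_t=y\}-g(y|Y_{<t})$ is orthogonal to all continuous
functions of $(F,Y_{<t})$, for $t\ge1$. This passes to the limit
because the kernels are continuous and converge uniformly. So the limit
is a witness for $g$.

\emph{The perturbation.} Suppose that $\C$ has an interior point. Then
it has one, $g_0$, of some finite order $m\ge1$. Choose $u:\Y\to\RR$
with $\sum_yu(y)=0$ and $\sum_yu(y)\chi(y)=1$, and put
\[
 g_K(y|Y_{<t})=g_0(y|Y_{t-m:t-1})+\eps_K\,u(y)\,\phi_{t-K},\qquad K\ge1.
\]
Take $\eps_K>0$ tending to zero so quickly that $g_K\in\C$ and
$g_K\to g_0$. Choose witnesses, with expectations $\EE_K$ and
polynomials $p_K$. Pass to a subsequence along which they converge to a
witness $(\EE_0,p)$ for $g_0$.

For $f:\Y^m\to\RR$ write $f_t=f(Y_{t-m+1:t})$ and define
\[
 Pf(y_{1:m})=\sum_yg_0(y|y_{1:m})f(y_{2:m}y),\qquad
 Uf(y_{1:m})=\sum_yu(y)f(y_{2:m}y).
\]
We regard $\chi$ as a function of the last coordinate. With
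$\bar F=F-\EE_KF$, set
\[
 V_t(f)=\EE_K[\bar Ff_t],\qquad
 W_t(f)=\EE_K[\bar F\,\phi_{t+1-K}\,(Uf)_t].
\]
Causality gives the exact identity
\begin{equation}\label{eq:step}
 V_{t+1}(f)-V_t(Pf)=\eps_KW_t(f),\qquad t\ge0.
\end{equation}

\emph{Isolating the echo.} Let $q(z)=\sum_{i=0}^Dq_iz^i$ be the monic
characteristic polynomial of $P$. For $0\le i<D$ let
$B_i=\sum_{k>i}q_kP^{k-i-1}$. Then $B_{D-1}=I$ and
$B_{i-1}-PB_i=q_iI$ for $1\le i<D$. Also $-PB_0=q_0I$, by the
Cayley--Hamilton theorem. Summing \eqref{eq:step} at times $t+i$ with
$f=B_i\chi$ gives
\[
 \sum_{i=0}^Dq_iV_{t+i}(\chi)=\eps_K\sum_{i<D}W_{t+i}(B_i\chi).
\]
By (b), $p_K(\sigma)$ annihilates the left side for $t\ge1$. Since
$\eps_K\ne0$,
\begin{equation}\label{eq:echo}
 \sum_{k=0}^N\sum_{i<D}p_{K,k}\,W_{t+k+i}(B_i\chi)=0,\qquad t\ge1.
\end{equation}

\emph{The limit.} Let $c(j)$ be the covariance of $F$ and $\phi_j$
under $\EE_0$. We claim that, for fixed $j\in\ZZ$ and $f$,
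\begin{equation}\label{eq:dec}
 \EE_K[\bar F\,\phi_j\,f_{K-1+j}]\longrightarrow c(j)\,\EE_0f_0.
\end{equation}
Put $t=K-1+j$ and fix $R$. Once $t-R\ge\max(0,j)$, we may replace $f_t$
on the left by $\EE_K[f_t|F,Y_{\le t-R}]$. By causality this differs
from $(P^Rf)_{t-R}$ by at most $R\eps_K\|u\|_1\|f\|_\infty$. Since
$g_0$ is strictly positive, $P^Rf\to\EE_0f_0$ uniformly. Letting
$K\to\infty$ and then $R\to\infty$ proves \eqref{eq:dec}.

Now put $t=K-1+j$ in \eqref{eq:echo}. For every fixed $j\in\ZZ$ this is
allowed when $K$ is large. By \eqref{eq:dec} we obtain
\[
 p(\sigma)r(\sigma)c=0\ \mbox{ on }\ZZ,\qquad\mbox{where}\quad
 r(z)=\sum_{i<D}\EE_0[(UB_i\chi)_0]\,z^i.
\]
The leading coefficient of $r$ is $\sum_yu(y)\chi(y)=1$, so $pr\ne0$.
The source of $g_0$ is mixing, so
$c(j)=\Cov(\EE_0[F|Y],\phi_j)\to0$ as $j\to\pm\infty$. Lemma
\ref{lem:two} gives $c=0$, which contradicts (c).
\end{proof}

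\paradot{Binary Autoregressions}
For explicit examples we take $\Y=\{-1,1\}$ and
\begin{equation}\label{eq:ar}
 \Pr(Y_t=y|Y_{<t})=\frac12\Big(1+y\sum_{k\ge1}w_kY_{t-k}\Big),
 \qquad\sum_k|w_k|<1.
\end{equation}
See \cite{CFF02} for processes of this kind. Write
$w(z)=\sum_kw_kz^k$. The next proof adapts the continuation argument
that Douglas, Shapiro and Shields \cite{DSS70} used for non-cyclic
vectors of the backward shift.

\begin{proposition}[Informative states force a continuation]\label{prop:cont}
Suppose that $w$ continues analytically across an arc of the unit
circle, and that a source satisfying \eqref{eq:ar} has a
self-sufficient state process with $\EE[Y_0|S]\ne0$. Then the
continuation extends to a meromorphic function on
$\{|z|>1\}\cup\{\infty\}$.
\end{proposition}

\begin{proof}
The innovations $e_t=Y_t-\sum_kw_kY_{t-k}$ are orthogonal, with mean
zero and a common positive variance. We have
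$Y_t=\sum_{k\ge0}\beta_ke_{t-k}$, where
$\sum_k\beta_kz^k=1/(1-w(z))$ and $\sum_k|\beta_k|<\infty$. In
particular $\EE Y_t=0$.

By the hypothesis and stationarity, there is a bounded function $F$ of
$S_{\le0}$ such that $c(t)=\EE[FY_t]$ is not identically zero on $\ZZ$.
Let
\[
 a(t)=\EE[Fe_t]=c(t)-\sum_kw_kc(t-k).
\]
Bessel's inequality gives $a\in\ell^2(\ZZ)$, and hence
$c=\beta*a\in\ell^2(\ZZ)$. Causality gives $a(t)=0$ for $t\ge1$. Take
$p$ from Lemma \ref{lem:rec}. Both $p(\sigma)c$ and $p(\sigma)a$ vanish
for $t\ge1$, so
\[
 \hat c(z)=\sum_{t\le0}(p(\sigma)c)(t)z^t,\qquad
 \hat a(z)=\sum_{t\le0}(p(\sigma)a)(t)z^t
\]
belong to the Hardy space $H^2$ of $\{|z|>1\}\cup\{\infty\}$. By Lemma
\ref{lem:two}, $\hat c\ne0$. Their nontangential boundary values
satisfy $(1-w)\hat c=\hat a$ almost everywhere on the circle.

By the Luzin--Privalov theorem \cite{Koo98}, a holomorphic function
with nontangential limit zero almost everywhere on a boundary arc
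vanishes identically. So $(1-w)\hat c=\hat a$ also holds just outside
the given arc, and $1-\hat a/\hat c$ is the required extension.
\end{proof}

\section{Maps Based On Forecasts}\label{sec:pos}

We now construct $\Phi$MPs. Only forecasts of single symbols have to be
controlled, which is what allows sources that are not HMMs.

\begin{definition}[Forecast dimension and forecast systems]
The \emph{forecast dimension} of a source is the dimension of the span
of the random variables $\Pr(Y_k=y|Y_{\le0})$, $k\ge0$, $y\in\Y$. A
\emph{forecast system} is a process
$v_t=\EE[\xi(Y_{t:t+K})|Y_{\le t}]\in\RR^d$, for some finite $K$ and
function $\xi$, such that the first coordinate of $\xi$ is $1$, the
coordinates of $v_0$ are linearly independent in $L^2$, and
$\EE[v_{t+1}|Y_{\le t}]=Av_t$ for a matrix $A$.
\end{definition}

If the forecast dimension is finite, a basis of the span that starts
with $1$ gives a forecast system, and each $\one\{Y_t=y\}$ is a linear
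function of $v_t$. Every source also has the trivial system $v_t=1$.
Finite forecast dimension is weaker than the finite rank condition of
\cite{Jae00}, which concerns forecasts of all words.

\begin{proposition}[Markov states with exact forecasts]\label{prop:con}
Let $v$ be a forecast system of a fast mixing source and let $\eps>0$.
There is a randomized feature map such that $S_n$ is a time-homogeneous
Markov chain, $\EE[v_n|S_{\le n}]$ is a fixed function of $S_n$, and
every limit law has $H(Y_1|S_0)\le h+\eps$.
\end{proposition}

The map usually records blocks of data separated by pauses, which makes
the claims nearly true. Occasionally it records a fabricated block
instead, and biases one step of the fabrication so as to cancel the
error at that step exactly. Storing a conditional mean in the state is
in the spirit of \cite{RP81}. Splitting a posterior into prescribed
values goes back to \cite{AM95}, and interpolating beliefs on a grid
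was used in \cite{Lov91}.

\begin{proof}
Fix a small $\eta\in(0,1/4)$. Constants in $O(\cdot)$ depend only on
the source and on $v$. As $r\to\infty$, the Gram matrix of
$\EE[v_0|Y_{-r:0}]$ tends to that of $v_0$, which is invertible. So for
some $r$ there is a vector $\zeta_t=\zeta(Y_{t-r:t})$ with
$\EE[v_t\zeta_t^\top]=I$. For an integer $b>r$ put
\[
 L=\lceil b/\eta\rceil,\qquad \delta=\psi(b-r)+b^{-2}.
\]
Then $L\delta/\eta\to0$ as $b\to\infty$, and we take $b$ large. For a
word $\alpha$ of length $t\ge0$ and positive probability, let
$m(\alpha)=\EE[v_t|Y_{1:t}=\alpha]$. Note that
$\sum_y\Pr(y|\alpha)m(\alpha y)=Am(\alpha)$.

\emph{The target chain.} Time is divided into cycles of $b$ idle steps
followed by $L$ active steps. A state consists of the position in the
cycle, a word $\alpha$, and a vector $\mu$ with first coordinate $1$.
Initially $\alpha$ is empty and $\mu=\EE v_0$. An idle step empties
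$\alpha$ and replaces $\mu$ by $A\mu$. An active step appends a letter
$y$ drawn from $\Pr(y|\alpha)$. It obtains the new vector $\mu'$ from
\[
 A\mu+(1-\eta)\big(m(\alpha y)-Am(\alpha)\big)
\]
by randomly rounding each coordinate except the first to an adjacent
multiple of $\delta$, without bias. Write $q(o)$ for the probability of
the outcome $o=(y,\mu')$. Then
\begin{equation}\label{eq:bal}
 \sum_oq(o)\mu'=A\mu.
\end{equation}

\emph{The map.} At the start of each cycle draw an independent mode
$J$, which is not stored in the state. It equals $0$ with probability
$1-\eta$, and each of $1,\dots,L$ with probability $\eta/L$. In mode
$0$, each active step uses the observed letter as $y$ and rounds as
above. In mode $j\ge1$, each active step other than the $j$th draws $o$
from $q$ using coins alone. The $j$th step is defined during the
following induction.

Number the active steps of the current cycle $1,\dots,L$, so that the
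previous cycle ended at time $-b$. Let $D$ be an event of positive
probability that specifies all states up to time $-b$. Since $\Pr(D|Y)$
depends only on $Y_{\le-b}$, for $t\ge0$ and any function $f$ of
$Y_{-r:t}$ we have
\begin{equation}\label{eq:mix}
 \EE[fv_t|D]=\EE[f\,\xi(Y_{t:t+K})|D]=\EE[fv_t]+O(\delta\,\EE|f|).
\end{equation}
Let $B\subset D$ also specify the first $t$ active outcomes. Let
$(\alpha,\mu)$ be the resulting word and vector, and let $Q>0$ be the
product of the target probabilities of these outcomes. We will ensure
that
\begin{equation}\label{eq:inv}
 \EE[\one_Bv_t]=\Pr(D)\,Q\,\mu.
\end{equation}
The first coordinate of \eqref{eq:inv} says that $\Pr(B)=\Pr(D)Q$, so
the states follow the target chain. The other coordinates then say that
$\EE[v_t|B]=\mu$. The latter property holds initially and is preserved
by idle steps. Thus \eqref{eq:inv} holds for $t=0$, given that it held
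in the previous cycle.

In mode $0$ the word $\alpha$ is $Y_{1:t}$, and $Q$ is $\Pr(\alpha)$
times the rounding probabilities. So \eqref{eq:mix} gives, for
$0\le t\le L$,
\begin{equation}\label{eq:hon}
 \EE[\one_{B\cap\{J=0\}}v_t]=(1-\eta)\Pr(D)\,Q\,\big(m(\alpha)+O(\delta)\big).
\end{equation}

\emph{The correction.} Suppose that $B$ specifies $t-1$ outcomes and
satisfies \eqref{eq:inv}. Let $B_o$ extend it by an outcome with
$q(o)>0$. Let $N_o$ be the value that $\EE[\one_{B_o}v_t]$ would have
if mode $t$ also drew from $q$ at this step. By \eqref{eq:inv} and
\eqref{eq:hon},
\begin{align*}
 N_o&=\EE[\one_{B_o\cap\{J=0\}}v_t]+q(o)\,A\,\EE[\one_{B\cap\{J\ne0\}}v_{t-1}]\\
 &=\Pr(B)\,q(o)\big[(1-\eta)m(\alpha y)+A\mu-(1-\eta)Am(\alpha)+O(\delta)\big]\\
 &=\Pr(B)\,q(o)\,[\mu'+O(\delta)].
\end{align*}
The defect $\Delta_o=q(o)\mu'-N_o/\Pr(B)$ is therefore
$O(\delta q(o))$. Moreover $\sum_oN_o=\EE[\one_Bv_t]=\Pr(B)A\mu$, so
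\eqref{eq:bal} gives $\sum_o\Delta_o=0$.

By \eqref{eq:mix}, the matrix $M=\EE[v_t\zeta_t^\top|D]$ is
$I+O(\delta)$. In mode $t$, after the history $B$, we choose $o$ with
probability
\begin{equation}\label{eq:tilt}
 q(o)+\frac L\eta\,\zeta_t^\top M^{-1}\Delta_o.
\end{equation}
These numbers sum to one, and for large $b$ each is at least $q(o)/2$,
uniformly over all histories. They depend only on earlier states and on
letters already observed.

In mode $t$ the earlier active steps used only coins. Hence
$\Pr(B\cap\{J=t\})=(\eta/L)\Pr(B)$, and given this event the law of $Y$
is its law given $D$. The second term of \eqref{eq:tilt} thus adds
exactly $\Pr(B)MM^{-1}\Delta_o$ to $N_o$. This gives
$\EE[\one_{B_o}v_t]=\Pr(B)q(o)\mu'$ and completes the induction.

\emph{Finiteness and loss.} Every reachable $\mu$ is a conditional mean
of the bounded vector $v_t$. After an active step it lies on a grid,
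and at most $b$ idle steps follow. So only finitely many states are
reachable.

Before an idle step, predict uniformly. Before an active step, predict
$(1-\eta)\Pr(y|\alpha)+\eta/|\Y|$. This predictor is a function of the
state and has bounded log-loss. Since $J$ is independent of $Y$, its
expected loss over a cycle is at most
\[
 b\log|\Y|+H(Y_{1:L})-L\log(1-\eta)+\eta L\log(|\Y|/\eta).
\]
Every limit law therefore has
$H(Y_1|S_0)\le H(Y_{1:L})/L+O(\eta\log(1/\eta))$. Choose $\eta$ small
and then $b$ large.
\end{proof}

We next remove the coins and evaluate the criterion of \cite{SH10}.
This is $\Cost_n(\Phi)=-\log\Pr(Y_{1:n}|\hat\theta_n)+o(n)$, where the
HMM $\hat\theta_n$ consists of the empirical transition and emission
frequencies of $\Phi$. We give it the uniform starting vector.

\begin{proposition}[Finite forecast dimension closes the gap]\label{prop:pos}
A fast mixing source of finite forecast dimension has $\Gap=0$.
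Moreover, for each $\eps>0$ there is a deterministic map $\Phi$ that
induces an HMM in frequency and satisfies
$\limsup_n\Cost_n(\Phi)/n\le h+\eps$ almost surely.
\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:con} to a basis of the forecasts. Since
$\one\{Y_n=y\}$ is linear in $v_n$, the probability
$\Pr(Y_n=y|S_{\le n})$ is a fixed function $E_{S_n,y}$. So
\eqref{eq:fmp} holds, and Lemma \ref{lem:limit} gives $\Gap=0$.

\emph{Removing the coins.} Divide time into segments, the $i$th
consisting of $i$ cycles. Restart the map on each segment with fresh
coins. Let $Z_i$ be the relative frequency of a given pattern within
segment $i$. Then $\EE Z_i$ tends to the required value, with $\pi$ the
Ces\`aro limit of the state distribution of the target chain.

Let $Z_i'$ be the conditional mean of $Z_i$ given all letters and coins
through segment $i-2$. Mixing gives $Z_i'-\EE Z_i\to0$ uniformly. The
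variables $Z_i-Z_i'$ are bounded martingale differences along even $i$
and along odd $i$, so $n^{-2}\sum_{i\le n}i(Z_i-Z_i')\to0$ almost
surely. Segment boundaries and the last incomplete segment are
negligible, so all pattern frequencies converge as required.

By Fubini's theorem we can fix the coins so that this holds for almost
every $Y$. The map is now deterministic. Replace all states with
$\pi_s=0$ by one fixed state of positive frequency. This changes no
limiting frequency, and $\hat\theta_n$ now converges to $(T,E)$
restricted to the support of $\pi$.

\emph{The code length.} If the word of an active state $s$ ends in $y$,
then the first coordinate of \eqref{eq:hon} gives $E_{s,y}\ge1-2\eta$
for large $b$. For an idle state, let $B$ specify the history through
the preceding block. In the modes $J\ge1$ the outcomes of that block
have probability at least $Q/2$, whatever the data. By mixing it
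follows that $E_{s,y}\ge\eta\Pr(y)/4\ge c\eta$ for all $y$, with $c>0$
depending only on the source.

Start the HMM at the beginning of a cycle, and sum over the state paths
whose words agree with the observed blocks. The rounding probabilities
sum to one. A cycle with observed block $\alpha$ thus contributes a
factor of at least $(c\eta)^b(1-2\eta)^L\Pr(\alpha)$ to the likelihood.
Since $\hat\theta_n\ge(1-o(1))(T,E)$ entrywise, using $\hat\theta_n$
costs at most $o(n)$ more. The ergodic theorem for the shift by $b+L$
gives $\limsup_n\Cost_n/n\le H(Y_{1:L})/L+O(\eta\log(1/\eta))$.
\end{proof}

\section{The Main Results For Sequence Prediction}\label{sec:main}

We can now combine the preceding sections. By Lemma \ref{lem:limit},
the negative statements cover the limit laws of all maps, deterministic
or randomized, that induce an HMM exactly or in frequency.

\begin{theorem}[Typical sources have only trivial $\Phi$MPs]\label{thm:typical}
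Fix any alphabet and any rate $\gamma$.
\begin{enumerate}
\item For every source with kernel in a dense $G_\delta$ subset of
$\G_\gamma$, every self-sufficient state process is independent of $Y$.
In particular, every $\Phi$MP models the data as i.i.d., and
$\Gap=H(Y_0)-h>0$.
\item For a dense set of kernels, $\Gap=0$.
\item Suppose that $\gamma$ decays exponentially. Then for every source
with kernel in $\G_\gamma$ and every $\eps>0$, either the Markov
condition or the emission condition, whichever we choose, is satisfied
by a state process with $H(Y_1|S_0)\le h+\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Take the set of Proposition \ref{prop:gen} for any non-constant
$\chi$. By Lemma \ref{lem:rec}, every event determined by $S_{\le0}$ is
independent of $Y$. Stationarity extends this to the whole process $S$.
Hence $E_{s,y}=\Pr(Y_0=y)$ for every state of positive probability, and
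$H(Y_1|S_0)=H(Y_0)$. The source is not i.i.d., since otherwise $S=Y$
would be a $\Phi$MP. Thus $h<H(Y_0)$.

2. For a kernel of order $m\ge1$, take $S_t=Y_{t-m+1:t}$.

3. For the Markov condition, apply Proposition \ref{prop:con} with
$v_t=1$ and take a limit law. For the emission condition, take
$S_t=Y_{t-m+1:t}$ with $m$ large.
\end{proof}

\begin{theorem}[Dichotomy for autoregressions]\label{thm:ar}
Consider the source \eqref{eq:ar} with exponentially decaying weights.
\begin{enumerate}
\item If $w(z)$ is rational, then $\Gap=0$, and deterministic maps that
induce HMMs in frequency bring $\limsup_n\Cost_n/n$ below $h+\eps$ for
every $\eps>0$.
\item If $w(z)$ is not rational, then each $Y_t$ is independent of
every self-sufficient state process, and $\Gap=\log2-h$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The kernel is strictly positive and $\var_kg$ decays exponentially,
so the source is fast mixing. In the notation of the proof of
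Proposition \ref{prop:cont},
$\EE[Y_k|Y_{\le0}]=\sum_{i\ge0}\beta_{k+i}e_{-i}$ for $k\ge0$. Since
$1/(1-w)$ is rational, its coefficients $\beta_k$ eventually obey a
linear recurrence. So the forecast dimension is finite, and Proposition
\ref{prop:pos} applies.

2. The function $w$ is holomorphic on a disc of radius greater than
one. If $\EE[Y_0|S]\ne0$, Proposition \ref{prop:cont} makes it
meromorphic on the Riemann sphere, and hence rational. So
$\EE[Y_t|S]=0$ for all $t$, which says that $Y_t$ is a fair coin
given $S$.
\end{proof}

\begin{example}[Almost a two-state chain]\label{ex:fact}
Let $w_1=0.99$ and $w_k=10^{-6}/k!$ for $k\ge2$. The previous letter
predicts the next with a loss below $0.05$ bits. Every $\Phi$MP has a
loss of one full bit, since $e^z$ is not rational. Truncating the
weights at any lag restores $\Gap=0$.
\end{example}

\begin{example}[Zero gap without an HMM]
Let $w_k=c\lambda^k$ with $0<\lambda<1$ and $c>0$ small. Then $\Gap=0$.
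Given the past, the probability of $n$ consecutive ones is a polynomial
of degree exactly $n$ in $\sum_kw_kY_{1-k}$, a variable with infinite
support. These probabilities are therefore linearly independent, so the
source is not a finite HMM.
\end{example}

\begin{example}[Power laws]
The conclusion of part 2 also holds for $w_k=ck^{-a}$ with $a>1$ and
$c>0$ small. Here $w$ is a multiple of a polylogarithm. It continues to
the complement of $[1,\infty)$ and has a nonzero jump across
$(1,\infty)$. The extension in Proposition \ref{prop:cont} therefore
cannot exist.
\end{example}

\section{Prediction With Side Information}\label{sec:side}

Now let the source consist of pairs $(X_t,Y_t)\in\X\times\Y$. State
processes are defined relative to the pair, while \eqref{eq:fmp} and
self-sufficiency refer to $Y$ only. Less is now demanded of the states,
but the picture is the same.

\begin{theorem}[Side information]
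\begin{enumerate}
\item For a dense $G_\delta$ set of kernels in $\G_\gamma$ over
$\X\times\Y$, every state process that is self-sufficient for $Y$ is
independent of $(X,Y)$.
\item Suppose that the pair is fast mixing and that the forecasts
$\Pr(Y_k=y|X_{\le0},Y_{\le0})$, $k\ge0$, $y\in\Y$, span a
finite-dimensional space. Then for each $\eps>0$ some $\Phi$MP has
$H(Y_1|S_0)\le H(Y_1|X_{\le0},Y_{\le0})+\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Apply Proposition \ref{prop:gen} to the pair, with a non-constant
$\chi$ that depends only on $y$. For such a $\chi$, the proof of Lemma
\ref{lem:rec} uses only self-sufficiency for $Y$.

2. A basis of these forecasts, starting with $1$, is a forecast system
for the pair. Proposition \ref{prop:con} gives \eqref{eq:fmp} as
before. In a limit law, the excess loss for $Y_1$ is
$I(Y_1;X_{\le0},Y_{\le0}|S_0)$. This is at most
$I(X_1,Y_1;X_{\le0},Y_{\le0}|S_0)$, the excess loss for the pair, which
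is at most $\eps$.
\end{proof}

\section{The Active Case}\label{sec:act}

Feature reinforcement learning \cite{Hut09} looks for states that form
a Markov Decision Process. Hutter \cite{Hut14} showed that good
policies can be obtained without this property. Our results show that
insisting on it can forfeit all reward, even when it is required only
relative to the agent's own states and actions.

Let the observations come from Example \ref{ex:fact}. At time $t$ the
agent computes a state $S_t$, in a finite set, from its history and its
coins. Using fresh coins, it draws $a_t\in\{-1,1\}$ from a fixed
distribution depending on $S_t$. It then receives
$r_{t+1}=a_tY_{t+1}$. The two-state agent with $a_t=S_t=Y_t$ earns more
than $0.98$ per step in expectation.

\begin{proposition}[Exactly Markov agents earn nothing]
If $\Pr(S_{t+1},r_{t+1}|S_{1:t},a_{1:t})$ is a fixed function of
$(S_t,a_t)$, then the agent's expected average reward tends to zero.
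\end{proposition}

\begin{proof}
The triples $\tilde S_{t+1}=(S_t,a_t,S_{t+1})$ come from a randomized
feature map of $Y$. Since $Y_{t+1}=a_tr_{t+1}$, the hypothesis implies
\eqref{eq:fmp} for $\tilde S$. In every limit law, Theorem \ref{thm:ar}
makes $Y_1$ a fair coin independent of $\tilde S$. Hence
$\EE[a_0Y_1]=0$, so every limit point of the expected average reward
is zero.
\end{proof}

\section{Conclusions}\label{sec:conc}

No rate of memory decay guarantees that an informative Feature Markov
Process exists. For a typical source, any stationary finite summary
that depends on the data at all can be improved, at some forecast
horizon, by consulting earlier summaries. Criteria such as $\Cost$ must
therefore be allowed to choose maps that do not induce HMMs.

For binary autoregressions with exponentially decaying weights,
rationality decides between no loss and total loss. For general fast
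mixing sources we have shown only that finite forecast dimension
suffices for $\Gap=0$, and a necessary and sufficient condition remains
open. The maps we construct depend on the source and need not be finite
state machines. We do not know when the gap can be closed within that
smaller class.

\end{document}
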